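# On Fractionality and Hardness of Network Synthesis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network synthesis asks for a cheapest network that meets a given requirement on every cut. Hau, Hirai, and Tsuchimura proved that it has an integral optimal solution if the requirement is evenly-normal skew-supermodular and the cost is a tree metric.

We determine the limits of this result in three directions. First, for the same requirements, let the $n$ nodes lie on a fixed metric graph. For large $n$, the worst-case denominator needed in an optimal solution is $1$ for trees and cycles, $2$ for all other cacti, and $2^{\Theta(n)}$ for all remaining graphs. Second, exponential denominators occur even on a line once normality is relaxed by any factor $1+\varepsilon$. Third, the integer problem with pairwise requirements and tree-metric costs is APX-hard, but is polynomially solvable if no requirement equals $1$. The last result answers a question of Hirai and Nitta.

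## 1 Introduction

Let $V$ be a set of $n$ nodes, and let $K_V$ be the complete graph on $V$. We write $\delta X$ for the set of edges leaving $X\subseteq V$, and $x(F)$ for $\sum_{e\in F}x(e)$. Throughout, $f:2^V\to\mathbf Z_+$ satisfies $f(\emptyset)=0$ and $f(X)=f(V\setminus X)$. Put
$$\mathrm{Cover}(f):=\{x\in\mathbf R_+^{E(K_V)}\mid x(\delta X)\ge f(X)\ \ (X\subseteq V)\}.$$
For an edge-cost $a:E(K_V)\to\mathbf R_+$, the *network synthesis problem* is
$$\mathrm{NSP}[f]:\qquad \text{Min. } a\cdot x\quad\text{s.t.}\quad x\in\mathrm{Cover}(f).$$
Its integer version is denoted by $\mathrm{INSP}[f]$. In the classical case we are given pairwise requirements $r_{ij}\in\mathbf Z_+$, and $f$ is the function
$$R(X):=\max\{r_{ij}\mid i\in X,\ j\notin X\}\qquad(\emptyset\ne X\ne V).$$
Gomory and Hu [8] showed that $\mathrm{NSP}[R]$ with uniform cost has a half-integral optimal solution.

The function $f$ is *skew-supermodular* if, for all $X,Y\subseteq V$,
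$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}.\tag{1.1}$$
It is *normal* if $f(X)+f(Y)-f(X\cup Y)$ is nonnegative for all disjoint $X,Y$, and *evenly-normal* if this number is also even. For example, $2R$ is evenly-normal skew-supermodular. A *tree metric* is the distance on $V$ in an edge-weighted tree whose vertex set contains $V$. Hau, Hirai, and Tsuchimura generalized the Gomory–Hu theorem as follows.

**Theorem 1.1** ([9]). *If $f$ is evenly-normal skew-supermodular and $a$ is a tree metric, then $\mathrm{NSP}[f]$ has an integral optimal solution.*

We ask how far each hypothesis can be weakened. Borrowing a term from multiflow theory [11], define the *fractionality* of an instance as the least positive integer $k$ such that $kx$ is integral for some optimal $x$.

We begin with the cost. A *metric graph* $\Gamma$ is a finite connected graph whose edges are regarded as segments of positive length. Let $\mathrm{frac}_\Gamma(n)$ be the largest fractionality of $\mathrm{NSP}[f]$ when $V$ is a set of at most $n$ points of $\Gamma$, $a$ is the distance in $\Gamma$, and $f$ is evenly-normal skew-supermodular. A *cactus* is a connected graph in which each edge lies on at most one cycle. Our main result classifies all metric graphs.

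**Theorem 1.2.** *Let $\Gamma$ be a metric graph.*

1. *If $\Gamma$ is a tree or a cycle, then $\mathrm{frac}_\Gamma(n)=1$.*
2. *If $\Gamma$ is any other cactus, then $\mathrm{frac}_\Gamma(n)=2$ for all large $n$.*
3. *If $\Gamma$ is not a cactus, then $\mathrm{frac}_\Gamma(n)=\Omega(1.27^n)$ and $\mathrm{frac}_\Gamma(n)=2^{O(n)}$, with constants depending on $\Gamma$.*

Next we consider normality. For uniform cost, half-integrality holds without it [17], so one may hope for a common generalization of this fact and Theorem 1.1. This fails even for points on a line and almost normal functions. Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers.

**Theorem 1.3.** *Let $\varepsilon>0$, and let $N\ge4$ be an integer not divisible by $3$. There are a set $V$ of $2N+1$ points on the real line and a skew-supermodular function $f:2^V\to\mathbf Z_+$ with the following properties:*

1. *$f(X\cup Y)\le(1+\varepsilon)(f(X)+f(Y))$ for all disjoint $X,Y\subseteq V$.*
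2. *For the cost $a(ij)=|i-j|$, the fractionality of $\mathrm{NSP}[f]$ is a multiple of $F_N$.*

Finally we drop the parity condition and ask for an integral solution. Suppose that $a$ is represented by a tree $T$. For $e\in E(T)$, let $X_e$ be the set of nodes of $V$ in one component of $T-e$. Hirai and Nitta [10] solved $\mathrm{INSP}[R]$ in polynomial time when $R(X_e)\ge2$ for every $e$. They left open whether this remains possible when the values $0$ and $1$ occur. We show that the value $1$ is the only obstacle.

**Theorem 1.4.** *Consider $\mathrm{INSP}[R]$ with a tree-metric cost represented by $T$.*

1. *The problem is APX-hard, even if all $r_{ij}\in\{0,1\}$, all $R(X_e)=1$, and $T$ has diameter four and integer edge-lengths at most $33$.*
2. *The problem is solvable in polynomial time if $R(X_e)\ne1$ for every $e\in E(T)$.*

Section 2 compares these results with earlier work and gives a consequence for approximation algorithms. Section 3 contains the proofs.

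## 2 Related work and application

**Related work.** For general costs, large denominators already occur when $f$ is constant. Boyd and Pulleyblank [3] found vertices of the subtour polytope with denominators linear in $n$. Pritchard [16] found vertices with denominator $F_{n/2}$, and we borrow from him the idea of forcing a Fibonacci recurrence by tight cuts. His solutions have $2n-3$ edges in their support, so the number of independent cycles grows with $n$. In Theorem 1.2 (3), two independent cycles suffice, and the graph and its lengths may be prescribed.

On the positive side, Kerivin and Mahjoub [12] treated series-parallel graphs with $r_{ij}=\min\{r_i,r_j\}$ and all $r_i$ even. They proved that the cut constraints and the bounds $0\le x\le1$ define an integral polytope. Our examples live on a *theta graph*, the union of three internally disjoint paths with common ends, which is series-parallel. Thus evenly-normal functions behave very differently from even requirements of this kind.

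The functions in our examples for Theorems 1.2 and 1.3 have the form $R(X)-z(\delta X)$ with $z$ nonnegative and integral. They are therefore instances of fractional edge-connectivity augmentation. Frank [7] proved half-integrality of that problem when the tree is a star. Hirai and Nitta [10, Remark 2] reported tree-metric instances whose optimal values have denominators $3$ and $4$. Theorem 1.3 gives exponential denominators while keeping $f$ nonnegative and arbitrarily close to normal.

The integer problem $\mathrm{INSP}[R]$ was solved for uniform costs in [5], for stars in [7], and for trees with all $R(X_e)\ge2$ in [10]. Theorem 1.4 (2) uses the method of [10] with one additional observation. Theorem 1.4 (1) encodes a multiway cut problem [6]. It also shows that Steiner forest is APX-hard on tree metrics when the inner vertices of the tree are unavailable as Steiner points.

**Application to approximation algorithms.** Theorem 1.1 yields a $2$-approximation algorithm for $\mathrm{INSP}[f]$ with normal skew-supermodular $f$ and tree-metric cost [9, Theorem 2.1]. By Theorem 1.4, this cannot be improved to a polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even for $f=R$. More precisely, we have the following.

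**Corollary 2.1.** *Let $\mathcal A$ be a set of positive integers. With tree-metric costs and all $r_{ij}\in\mathcal A\cup\{0\}$, the problem $\mathrm{INSP}[R]$ is polynomially solvable if $1\notin\mathcal A$, and is APX-hard if $1\in\mathcal A$.*

Our hardness factor is close to $1$, and we do not determine the best approximation ratio.

## 3 Proof

We use three lemmas. The first removes Steiner vertices. Its proof is the standard Eulerian splitting-off argument; compare [2, 13].

**Lemma 3.1.** *Let $a$ be a metric on $U\supseteq V$, and let $f$ be skew-supermodular on $V$. Suppose that $y:E(K_U)\to\mathbf Z_+$ satisfies $y(\delta X)\ge f(X\cap V)$ for all $X\subseteq U$. Then there is a half-integral $x\in\mathrm{Cover}(f)$ with $a\cdot x\le a\cdot y$.*

*Proof.* Put $p(X):=2f(X\cap V)$. Take the multigraph with $2y(e)$ copies of each edge $e$, and let $d$ be its cut function. All degrees are even, and $d\ge p$.

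Let $ou$ be an edge with $o\notin V$. Consider the sets $X$ with $u\in X\subseteq U-o$ that are *tight*, meaning $d(X)=p(X)$. For two such sets $X,Y$, the edge $ou$ gives $d(X)+d(Y)>d(X\setminus Y)+d(Y\setminus X)$. Hence (1.1) must hold with $X\cap Y$ and $X\cup Y$, and $X\cup Y$ is tight by the submodularity of $d$. So the union $Z$ of all these sets is tight, possibly empty.

Since $d(Z+o)\ge p(Z)=d(Z)$, at most half of the edges at $o$ end in $Z$. Thus there is another edge $ov$ with $v\notin Z$. Replace $ou,ov$ by $uv$, deleting it if it is a loop. Up to complementation, only sets containing $u,v$ and avoiding $o$ lose capacity, and they lose $2$. They are not tight, and $d-p$ is even, so $d\ge p$ is preserved. The degrees stay even and the cost does not increase.

Repeat until no edge meets $U\setminus V$, and divide by $2$. □

The second lemma is the main tool. It lets us prescribe the right-hand sides on a family of tight cuts without losing normality. A set is *nontrivial* if it is neither $\emptyset$ nor $V$. Two sets *cross* if they divide $V$ into four nonempty parts, and a family is *cross-free* if no two members cross.

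The nontrivial members of a maximal cross-free family are the sets $X_e$ and their complements, for a tree $T$ with leaf set $V$ whose inner vertices have degree three. For such a tree we use two facts from [9, Lemmas 3.1 and 3.2].

- **(A)** If $f$ is skew-supermodular, $x\ge0$, and $x(\delta X_e)=f(X_e)$ for all $e\in E(T)$, then $x\in\mathrm{Cover}(f)$.
- **(B)** Suppose that $c:E(T)\to\mathbf Z_+$ satisfies $c(e)+c(e')-c(e'')\in2\mathbf Z_+$ whenever $e,e',e''$ are the three edges at a vertex. Then there is $z:E(K_V)\to\mathbf Z_+$ with $z(\delta X_e)=c(e)$ for all $e\in E(T)$.

**Lemma 3.2.** *Let $n\ge3$, let all $r_{ij}$ be positive, and let $x^0\in\mathrm{Cover}(R)$ be integral. Let $\mathcal F$ be a cross-free family of nontrivial sets with $x^0(\delta X)=R(X)$ for $X\in\mathcal F$. Suppose that $u:E(K_V)\to\mathbf R$ is nonnegative outside the support of $x^0$, and that $u(\delta X)\in2\mathbf Z$ for $X\in\mathcal F$.*

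*Then there are $\kappa\in2\mathbf Z_+$ and $z:E(K_V)\to\mathbf Z_+$ such that the following hold for every sufficiently large even $\lambda$:*

1. *The function defined on nontrivial sets by $f(X):=\lambda R(X)+\kappa-z(\delta X)$ is nonnegative and evenly-normal skew-supermodular.*
2. *The vector $x^*:=\lambda x^0+u$ belongs to $\mathrm{Cover}(f)$, and $x^*(\delta X)=f(X)$ for $X\in\mathcal F$.*

*Proof.* Extend $\mathcal F$ to a maximal cross-free family $\mathcal F^*$ with tree $T$. Fix a positive even integer $M\ge\sum_e|u(e)|$. For $e\in E(T)$, put $b(e):=u(\delta X_e)$ if $X_e$ or its complement is in $\mathcal F$, and $b(e):=-M$ otherwise. The numbers $3M-b(e)$ are even and lie in $[2M,4M]$. By (B), there is an integral $z_1\ge0$ with $z_1(\delta X_e)=3M-b(e)$.

Next take Pauplin's weights [15], namely $z_0(ij):=2^{n-\mathrm{dist}(i,j)}$, where $\mathrm{dist}$ counts edges of $T$. They are positive integers. In a full binary tree, the numbers $2^{-\mathrm{depth}}$ sum to $1$ over the leaves. Applying this to both components of $T-e$ gives
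$$z_0(\delta X_e)=2^{n-1}=:\kappa_0 .$$
By (A) for the constant function, $z_0(\delta X)\ge\kappa_0$ for every nontrivial $X$. If $X\notin\mathcal F^*$, then $X$ crosses some $X_e$. Since $z_0>0$, we get
$$z_0(\delta X)+\kappa_0>z_0(\delta(X\cap X_e))+z_0(\delta(X\cup X_e))\ge2\kappa_0,$$
and so $z_0(\delta X)\ge\kappa_0+1$.

Define $z:=4Mz_0+z_1$ and $\kappa:=4M\kappa_0+3M$. Then $\kappa-z(\delta X_e)=b(e)$, and $\kappa-z(\delta X)\le-M$ for $X\notin\mathcal F^*$. Hence $\kappa-z(\delta X)\le u(\delta X)$ for all nontrivial $X$, with equality on $\mathcal F$. Also $x^*\ge0$ for $\lambda\ge M$. This proves (2).

The function $\lambda R+\kappa$ arises from the pairwise requirements $\lambda r_{ij}+\kappa$, and is therefore skew-supermodular. Subtracting a cut function preserves (1.1). Take $\lambda\ge2z(E(K_V))$, so that $f\ge0$. Let $X,Y$ be nonempty and disjoint. If $X\cup Y=V$, then $f(X)+f(Y)-f(X\cup Y)=2f(X)$. Otherwise
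$$f(X)+f(Y)-f(X\cup Y)=\lambda\bigl(R(X)+R(Y)-R(X\cup Y)\bigr)+\kappa-2z(\delta X\cap\delta Y).$$
The coefficient of $\lambda$ is at least $1$, because $R(X\cup Y)\le\max\{R(X),R(Y)\}$ and all $r_{ij}$ are positive. So this number is even and nonnegative, which proves (1). □

The third lemma is a form of complementary slackness. Let $V$ be a set of points of $\Gamma$, with distance $a$. Let $H$ be a graph drawn in $\Gamma$, whose edges are internally disjoint arcs and whose vertex set contains $V$. Cuts in $H$ are denoted by $\delta_H$. For a family $\mathcal F\subseteq2^V$ with positive weights $\pi$, put
$$\tau(ij):=\sum\{\pi(X)\mid X\in\mathcal F,\ |X\cap\{i,j\}|=1\}\qquad(i,j\in V(H)).$$

**Lemma 3.3.** *Suppose that:*

- *(a) each edge $ij$ of $H$ has length $\tau(ij)$;*
- *(b) every simple path in $\Gamma$ that joins $i,j\in V$ and is not contained in $H$ is longer than $\tau(ij)$;*
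- *(c) some $x^*\in\mathrm{Cover}(f)$ satisfies $x^*(\delta X)=f(X)$ for $X\in\mathcal F$, and $a\le\tau$ on the support of $x^*$.*

*Let $k$ be the fractionality of $\mathrm{NSP}[f]$. Then there is $y:E(H)\to\mathbf R_+$ with $y(\delta_HX)=x^*(\delta X)$ for $X\in\mathcal F$, such that $ky$ is integral and has an even sum at each vertex of $H$ outside $V$.*

*Proof.* By (a), a path $P$ in $H$ from $i$ to $j$ has length $\sum_X\pi(X)|P\cap\delta_HX|\ge\tau(ij)$. Together with (b), this gives $a\ge\tau$. Moreover, if $a(ij)=\tau(ij)$, then a shortest path from $i$ to $j$ lies in $H$ and meets each $\delta_HX$ $(X\in\mathcal F)$ at most once.

Every $x\in\mathrm{Cover}(f)$ satisfies
$$a\cdot x\ge\tau\cdot x=\sum_{X\in\mathcal F}\pi(X)x(\delta X)\ge\sum_{X\in\mathcal F}\pi(X)f(X)=a\cdot x^*.$$
Take an optimal $x$ with $kx$ integral. Both inequalities are then equalities. Send $x(ij)$ units along a shortest path for each pair $ij$, and let $y$ be the total load. Then $y(\delta_HX)=x(\delta X)=x^*(\delta X)$ for $X\in\mathcal F$. The parity statement holds because every path ends in $V$. □

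**Proof of Theorem 1.2: upper bounds.** Trees are covered by Theorem 1.1. In general, assume that $\Gamma$ is simple, after subdivision, and has $\mu$ edges. Subdivide it at the points of $V$ to obtain a graph $G$ on $U\supseteq V$. Extend $f$ to $U$ by $f(X):=f(X\cap V)$; the extension is still evenly-normal. Let $\Pi$ be the polyhedron of all $y\in\mathbf R_+^{E(G)}$ with $y(\delta_GX)\ge f(X)$ for $X\subseteq U$.

It suffices to impose these constraints on *bonds*, the cuts whose two sides are connected. Indeed, let $X_i$ be the components of $G[X]$, and let $Y_{ij}$ be the components of $G-X_i$. The bonds $\delta_GY_{ij}$ partition $\delta_GX$. Normality and symmetry give $f(X)\le\sum_if(X_i)\le\sum_{i,j}f(Y_{ij})$.

Let $y$ be a vertex of $\Pi$ of minimum total length. Routing along shortest paths shows that this length is at most the optimal value of $\mathrm{NSP}[f]$. If $ky$ is integral, then Lemma 3.1, applied to $ky$ and $kf$, shows that the fractionality is at most $2k$.

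A bond of $G$ contains at most two pieces of each edge of $\Gamma$, and $G$ has at most $n+\mu$ edges. By Cramer's rule and Hadamard's inequality, we can take $k\le(2\mu)^{(n+\mu)/2}$. This is the upper bound in (3).

Now let $\Gamma$ be a cactus, so that every bond has at most two edges. We claim that $y$ is integral. Form an auxiliary graph on $E(G)$, joining $e$ and $e'$ if $\{e,e'\}$ is a tight bond. Since $y$ is a vertex, each component contains either an element fixed by an equation $y(e)=\text{integer}$, or an odd cycle.

Consider an odd cycle $e_1,\dots,e_q$, with $\delta_GX_i=\{e_i,e_{i+1}\}$ and $e_{q+1}=e_1$. Then
$$2y(e_1)=f(X_1)-f(X_2)+\dots+f(X_q).$$
Even normality gives $f(X)\equiv\sum_{v\in X}f(\{v\})\pmod 2$. So the right-hand side has the parity of $f(X_1\triangle\cdots\triangle X_q)$. This symmetric difference has an empty cut, and is therefore $\emptyset$ or $U$. Thus $y(e_1)$ is an integer. Integrality propagates through each component, which proves the claim.

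This gives the upper bound in (2). If $\Gamma$ is a cycle and $|V|\ge3$, we can take $U=V$, and $y$ itself is an integral optimal solution. The case $|V|\le2$ is trivial. This proves (1).

**Proof of Theorem 1.2: lower bound in (2).** Let $\rho$ be the least edge-length of $\Gamma$. There are a cycle $C$, of length $L$, and a vertex $o$ of $C$ incident to an edge outside $C$. Take $h\ge5$ so large that $\eta:=L/(2h+2)<\rho/5$.

Let $H$ consist of a cycle $o,v_1,\dots,v_h,o$ and an edge $op$. Put $V:=\{p,v_1,\dots,v_h\}$ and
$$\mathcal F:=\{\{v\}\mid v\in V-v_3\}\cup\{\{v_1,v_2\},\{v_{h-1},v_h\}\},\qquad\pi:\equiv\eta.$$
Under the lengths $\tau$, all edges of $H$ are positive and its cycle has length $2\eta(h+1)=L$. So we can draw this cycle on $C$, and $op$ on the edge leaving $C$. Condition (a) holds. Condition (b) holds since a simple path leaving $H$ has length at least $\rho-\eta>4\eta\ge\tau(ij)$.

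Apply Lemma 3.2 with $r\equiv2$, with $x^0$ the incidence vector of the cycle $p,v_1,\dots,v_h,p$, and with
$$u(pv_1)=-\tfrac12,\qquad u(pv_h)=u(v_1v_h)=\tfrac12,\qquad u(v_iv_{i+1})=1\quad(3\le i<h),$$
all other values being zero. Here $u(\delta X)=0$ for $X=\{p\},\{v_1\},\{v_2\},\{v_1,v_2\}$, and $u(\delta X)=2$ for the other members of $\mathcal F$. Each pair in the support of $x^*$ is joined by an edge of $H$, or by two edges through $o$, of total length $\tau$. So (c) holds.

Let $y$ be given by Lemma 3.3. The equation for $\{p\}$ gives $y(op)=2\lambda$. The equations for $\{v_1\},\{v_2\},\{v_1,v_2\}$ give $y(ov_1)=\lambda$. Likewise $y(ov_h)=\lambda+1$. The sum at $o$ is $4\lambda+1$, which is odd. Hence the fractionality is not $1$.

**Proof of Theorem 1.2: lower bound in (3).** Let $N\ge4$ and $h\ge1$. Take paths $B_0,\dots,B_N$, called *blocks*. The blocks $B_0,B_1,B_2$ have $2h$ edges each, and the others have two edges each. For $i=0,1,2$, concatenate $B_i,B_{i+3},B_{i+6},\dots$ into a path $P_i$ from $s$ to $t$. Let $H$ be the theta graph $P_0\cup P_1\cup P_2$, and let $V:=V(H)$. Then $|V|=2N+6h-5$.

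Let $e_j^-$ and $e_j^+$ be the first and last edges of $B_j$. Define sets $X_{-1},\dots,X_{N-1}$, containing $s$ but not $t$, by
$$\begin{aligned}
\delta_HX_{-1}&=\{e_0^-,e_1^+,e_2^-\},\\
\delta_HX_j&=\{e_j^+,e_{j+1}^+,e_{j+2}^-\}\qquad(0\le j\le N-2),\\
\delta_HX_{N-1}&=\{e_{N-2}^+,e_{N-1}^+,e_N^+\}.
\end{aligned}$$
On each $P_i$ the chosen edge only moves towards $t$, so these sets form a chain. Let $\mathcal F$ consist of this chain and the singletons of the inner nodes of the blocks. It is cross-free.

Consider the following system for $u\in\mathbf R^{E(H)}$:
$$u(\delta_HX_{N-1})=2,\qquad u(\delta_HX)=0\quad(X\in\mathcal F\setminus\{X_{N-1}\}).\tag{3.1}$$
The singleton equations say that $u$ alternates in sign along each block. So $u(e_j^-)=-w_j$, where $w_j:=u(e_j^+)$. The chain equations become
$$-w_0+w_1=w_2,\qquad w_j+w_{j+1}=w_{j+2}\quad(0\le j\le N-2),\qquad w_{N-2}+w_{N-1}+w_N=2.$$
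They force $w_0=0$ and $w_N=1$. Hence (3.1) has the unique solution given by
$$w_j=F_j/F_N.\tag{3.2}$$
Extend this solution $u$ by zero to $E(K_V)$.

Fix an integer $m\ge2$; its value matters only for Theorem 1.3. Let $x^0$ be $1$ on $P_0$, $m$ on $P_1\cup P_2$, and zero elsewhere. The degree $x^0(\delta\{v\})$ is $2m+1$ at $s$ and $t$, is $2$ inside $P_0$, and is $2m$ elsewhere. Let $r_{ij}$ be the smaller of the degrees of $i$ and $j$.

Then $x^0\in\mathrm{Cover}(R)$. Indeed, every nontrivial cut has capacity at least $2$, every cut splitting the cycle $P_1\cup P_2$ has capacity at least $2m$, and every $(s,t)$-cut has capacity at least $2m+1$. Also $x^0(\delta X)=R(X)$ on $\mathcal F$. Let $f$ and $x^*=\lambda x^0+u$ be given by Lemma 3.2.

It remains to draw $H$ in $\Gamma$. Since $\Gamma$ is not a cactus, it contains a theta graph. Let its paths have lengths $L_0,L_1,L_2$. Each is at least the least edge-length $\rho$ of $\Gamma$. Choose $h$, depending only on $\Gamma$, with $L_i/(4h-2)\le\rho/4$ for all $i$.

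Give weight $\eta_i$ to each of the $2h-1$ singletons inside $B_i$ $(i=0,1,2)$. Give weight $\rho/(8N)$ to the other $2N-1$ members of $\mathcal F$. The latter contribute less than $\rho/2$ to the $\tau$-length of each $P_i$. So we can choose $\eta_i\in(0,\rho/4]$ to make this length exactly $L_i$. Every edge of $H$ gets positive length, and we draw $H$ on the theta graph accordingly.

Conditions (a) and (c) hold by construction. We have $\tau(ij)\le\rho/4+2\max\{\eta_0,\eta_1,\eta_2\}<\rho$. A simple path between nodes that leaves $H$ contains a whole edge of $\Gamma$, so (b) holds.

Let $y$ and $k$ be as in Lemma 3.3. Then $y-\lambda x^0$ solves (3.1). By (3.2),
$$y(e_1^+)=\lambda m+1/F_N,$$
and so $F_N$ divides $k$. Thus $\mathrm{frac}_\Gamma(2N+6h-5)\ge F_N$. The square root of the golden ratio exceeds $1.27$, and (3) follows. □

**Proof of Theorem 1.3.** Use the last construction with $h=1$ and $m>\max\{1,3/\varepsilon\}$. The edge $e_0^-$ is the first edge of $P_0$. Since $3\nmid N$, the edge $e_N^+$ is the last edge of $P_1$ or $P_2$. Deleting these two edges from $H$ leaves a Hamiltonian path $H'$. Put $\pi:\equiv1$, and lay $H'$ on the real line with edge-lengths $\tau$.

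Let $z'$ be the restriction of $x^*$ to the two deleted edges. By (3.2), $z'(e_0^-)=\lambda$ and $z'(e_N^+)=\lambda m+1$. So $f'(X):=f(X)-z'(\delta X)$ is integer-valued and satisfies (1.1). We show that $f'$ is the required function.

On nontrivial sets, $f'=\lambda f_0+O(1)$ as $\lambda\to\infty$, where
$$f_0(X):=R(X)-|\delta X\cap\{e_0^-\}|-m\,|\delta X\cap\{e_N^+\}|.$$
Let $W:=V(P_1\cup P_2)$. Put $g(X):=0$ if $X$ contains or avoids $W$, put $g(X):=1$ if $e_N^+\in\delta X$, and put $g(X):=2$ otherwise. From the values of $R$ we obtain
$$f_0(X)\in\{1,2\}\ \text{ if } g(X)=0,\qquad |f_0(X)-mg(X)|\le1\ \text{ if } g(X)>0.$$
In particular $f_0\ge1$.

Let $X,Y$ be nonempty and disjoint with $X\cup Y\ne V$. Then $g(X\cup Y)\le g(X)+g(Y)$. This is clear if both terms are positive, and $g(X)=0$ implies $g(X\cup Y)=g(Y)$.

If $g(X\cup Y)=0$, then $f_0(X\cup Y)\le2\le f_0(X)+f_0(Y)$. Otherwise $f_0(X)+f_0(Y)\ge m$, and
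$$f_0(X\cup Y)\le f_0(X)+f_0(Y)+3\le(1+3/m)(f_0(X)+f_0(Y)).$$
Hence, for large $\lambda$, the function $f'$ is nonnegative and satisfies (1).

Apply Lemma 3.3 to $\Gamma=H'$, $f'$, and $x^*-z'$; condition (b) is vacuous. The resulting $y$ is such that $y+z'-\lambda x^0$ solves (3.1). So again $y(e_1^+)=\lambda m+1/F_N$, which proves (2). □

**Proof of Theorem 1.4 (1).** We reduce from the maximum independent set problem in simple $3$-regular graphs, which is APX-hard [1, 4]. Let $Q$ be such a graph, with $\nu$ vertices and independence number $\alpha\ge\nu/4$.

*Step 1: a multiway cut instance.* Define a multigraph $A$ with *terminals* $t_v,t'_v$ $(v\in V(Q))$ and *nonterminals* $s_v$ $(v\in V(Q))$ and $s_e$ $(e\in E(Q))$. Join $s_v$ to $t'_v$ by two edges. For each incident pair $v\in e$, join $s_e$ to $t_v$ by two edges and to $s_v$ by one edge. Every terminal has degree at most $6$.

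For a partition $\mathcal P$ of $V(A)$, let $\mathrm{cut}(\mathcal P)$ count the edges between different parts. Call $\mathcal P$ *good* if each part contains exactly one terminal. We claim:

(3.3) Some good partition has cut $6\nu-\alpha$. From any good $\mathcal P$ one can efficiently find an independent set of size at least $6\nu-\mathrm{cut}(\mathcal P)$.

Given an independent set $I$, put each $s_e$ with $t_v$ for an end $v$ of $e$, choosing $v\in I$ when possible. Put $s_v$ with $t_v$ if $v\in I$, and with $t'_v$ otherwise. The cut is $3\nu+2|I|+3(\nu-|I|)=6\nu-|I|$.

Conversely, let $\mathcal P$ be good. If $s_e$ lies with neither of its two adjacent terminals, move it to one of them. This saves two edges and cuts at most two. Now exactly $3\nu$ edges of the form $s_et_v$ are cut. At least three of the five edges at $s_v$ are cut, unless all three $s_e$ with $e\ni v$ lie with $t_v$; in that case at least two are cut. The exceptional vertices $v$ form an independent set. This proves (3.3).

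*Step 2: the network synthesis instance.* The nodes are *hubs* and *pendants*. Each terminal of $A$ is a hub $i$, with $h_i:=5$. Each nonterminal is a *group* of four hubs $i$, with $h_i:=11$, and we identify the nonterminal with one of them.

The tree $T$ has a center $c$. For each hub $i$ it has a vertex $b_i$, an edge $cb_i$ of length $h_i+2$, and an edge $b_ii$ of length $h_i$. So two hubs have distance $d_i+d_j$, where $d_i:=2h_i+2\in\{12,24\}$. A *pendant at $i$* is a leaf joined to $b_i$ by an edge of length $33$.

The pendants and the pairs of requirement $1$ are as follows. All other requirements are $0$.

- Any two hubs of the same group have requirement $1$.
- Each edge $ij$ of $A$ has its own pendant at $i$ and pendant at $j$, with requirement $1$ between them.
- Each terminal $i$ has one further pendant at $i$, with requirement $1$ to $i$.

Then $T$ has diameter four, and $R(X_e)=1$ for every $e\in E(T)$.

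*Step 3: the cost of a solution.* A solution may be taken to be a simple graph in which every required pair is connected. Suppose that a pendant $w$ at $i$ has degree at least two. Replace each edge $wv$ with $v\ne i$ by $iv$, and add $wi$ if it is absent. Each replacement saves $33-h_i$. The new edge, if needed, costs $33+h_i\le2(33-h_i)$. Feasibility is preserved, and no other pendant gains degree. So we may assume that all pendants have degree one.

The components of the solution now partition the hubs, with each group inside one part. We regard this also as a partition $\mathcal P$ of $V(A)$. The hubs of a part $P$ are connected by edges between hubs. The least cost of doing so is
$$\sum_{i\in P}d_i+(|P|-2)\min_{i\in P}d_i,$$
attained by a star. Here $|P|$ counts hubs, and the formula is also valid for $|P|=1$.

Joining a pendant at $i$ to $i$ costs $33+h_i$, and joining it to another hub costs at least $4$ more. The only other possibility is to join the two pendants of an edge $ij$ to each other. This costs $(33+h_i)+(33+h_j)+4$. So the least surcharge for $ij$ is $0$ if $i$ and $j$ lie in one part, and $4$ otherwise.

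There are $2\nu$ terminals and $5\nu/2$ groups, so $\sum_id_i=264\nu$. There are $10\nu$ pendants at terminals and $14\nu$ at other hubs, of total basic cost $380\nu+616\nu$. Hence the least cost for a given $\mathcal P$ is
$$1260\nu+\sum_{P\in\mathcal P}(|P|-2)\min_{i\in P}d_i+4\,\mathrm{cut}(\mathcal P).\tag{3.4}$$

Let a part have $k$ terminals and $j$ groups. Its term in (3.4) is $48j-12k+24(k-1)$ if $k\ge1$, and is $96j-48\ge48j$ if $k=0$. If $k\ge2$, then making one terminal a separate part saves $24$ and cuts at most six more edges. If $k=0$, then merging the part into one with a terminal increases neither the sum nor the cut. So $\mathcal P$ can be made good without increasing (3.4). For good $\mathcal P$, the value of (3.4) is $1356\nu+4\,\mathrm{cut}(\mathcal P)$.

By (3.3), the optimal value is $1380\nu-4\alpha$. Moreover, a $(1+\varepsilon)$-approximate solution yields, in polynomial time, an independent set of size at least $\alpha-345\varepsilon\nu\ge(1-1380\varepsilon)\alpha$. □

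**Proof of Theorem 1.4 (2).** Let $\ell$ be the edge-length of $T$. Put $\sigma(e):=3$ if $R(X_e)=0$, and $\sigma(e):=1$ otherwise. For $J\subseteq E(T)$, define
$$c_J(e):=R(X_e)+\sigma(e)1_J(e).$$
As in [10], call $J$ an *inner-odd join* if $c_J$ has an even sum at every vertex of $T$ outside $V$. We show that the optimal value is the minimum of $\ell\cdot c_J$ over inner-odd joins. A minimizer can be found by dynamic programming on $T$.

Let $x$ be a componentwise minimal optimal solution, and put $c(e):=x(\delta X_e)$. Then $a\cdot x=\ell\cdot c$, and $c$ has an even sum at every vertex outside $V$. Suppose that $R(X_e)=0$ and $c(e)=1$. Then the single edge of $x$ across $X_e$ lies on no simple path between a required pair, and could be deleted. So this case does not occur. Therefore $J:=\{e\mid c(e)-R(X_e)\text{ is odd}\}$ is an inner-odd join with $c\ge c_J$.

Conversely, let $J$ be an inner-odd join, and take $c_J(e)$ copies of each edge $e$ of $T$. This multigraph has $r_{ij}$ edge-disjoint paths between each pair $i,j$. It has no bridge, because $c_J$ never takes the value $1$.

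Mader's theorem [14] says that a vertex of even degree incident to no bridge can be split off completely, preserving the edge-connectivity between every two other vertices. This takes polynomial time also for capacities given in binary [7]. In particular, the multigraph stays bridgeless. Splitting off all vertices outside $V$ in turn gives a feasible integral solution. By the triangle inequality, its cost is at most $\ell\cdot c_J$. □

## References

[1] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, *Theoretical Computer Science* **237** (2000), 123–134.

[2] D. Bertsimas and C.-P. Teo, The parsimonious property of cut covering problems and its applications, *Operations Research Letters* **21** (1997), 123–132.

[3] S. C. Boyd and W. R. Pulleyblank, Optimizing over the subtour polytope of the travelling salesman problem, *Mathematical Programming* **49** (1991), 163–187.

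[4] M. Chlebík and J. Chlebíková, Complexity of approximating bounded variants of optimization problems, *Theoretical Computer Science* **354** (2006), 320–338.

[5] W. Chou and H. Frank, Survivable communication networks and the terminal capacity matrix, *IEEE Transactions on Circuit Theory* **CT-17** (1970), 192–197.

[6] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, The complexity of multiterminal cuts, *SIAM Journal on Computing* **23** (1994), 864–894.

[7] A. Frank, Augmenting graphs to meet edge-connectivity requirements, *SIAM Journal on Discrete Mathematics* **5** (1992), 25–53.

[8] R. E. Gomory and T. C. Hu, Multi-terminal network flows, *Journal of the Society for Industrial and Applied Mathematics* **9** (1961), 551–570.

[9] T. N. Hau, H. Hirai, and N. Tsuchimura, On half-integrality of network synthesis problem, *Journal of the Operations Research Society of Japan* **57** (2014), 63–73.

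[10] H. Hirai and M. Nitta, On integer network synthesis problem with tree-metric cost, arXiv:1706.08015.

[11] A. V. Karzanov, Polyhedra related to undirected multicommodity flows, *Linear Algebra and its Applications* **114/115** (1989), 293–328.

[12] H. Kerivin and A. R. Mahjoub, On survivable network polyhedra, *Discrete Mathematics* **290** (2005), 183–210.

[13] L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Mathematica Academiae Scientiarum Hungaricae* **28** (1976), 129–138.

[14] W. Mader, A reduction method for edge-connectivity in graphs, *Annals of Discrete Mathematics* **3** (1978), 145–164.

[15] Y. Pauplin, Direct calculation of a tree length using a distance matrix, *Journal of Molecular Evolution* **51** (2000), 41–47.

[16] D. Pritchard, $k$-edge-connectivity: approximation and LP relaxation, arXiv:1004.1917.

[17] Z. Szigeti, Hypergraph connectivity augmentation, *Mathematical Programming* **84** (1999), 519–527.
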